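# Turnpike properties of nonconvex growth models with many capital goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies optimal growth with one consumption good, any number of capital goods, and a production function that need not be concave, continuous, or monotone. Utility is strictly concave, and the discount factor is arbitrary subject to a finiteness condition. We construct a Lyapunov function for optimal paths whenever net investment costs at least the increase in some index of capital. On a compact state space satisfying reachability conditions, this yields a dichotomy for lower semicontinuous investment costs. If no round trip through capital stocks has negative cost, then all limit points of optimal paths are steady states whenever net output has a positive lower bound. Otherwise, for every discount factor and every CRRA utility function, some positive net output function admits no steady state. We also give conditions under which consumption and capital converge. Finally, assume constant returns, CRRA utility, and investment costs that are convex, nondecreasing, and separable across goods. We show that every nontrivial optimal path then has an asymptotic rate of consumption growth, and that every limit point of its capital-consumption ratio generates an optimal balanced path.

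*JEL classification:* C61; D90; O41

*Keywords:* Nonconvex technology; heterogeneous capital; adjustment costs; irreversible investment; Lyapunov function; balanced growth; turnpike.

## 1 Introduction

Growth theory has two main explanations of why optimal paths settle down. With one capital good, optimal paths are monotone (e.g., Dechert and Nishimura [8], Mitra and Ray [15]). With many capital goods, turnpike theorems rely on convexity and weak discounting (e.g., Scheinkman [17], McKenzie [14] and, for unbounded growth, Jensen [10]). Some restriction is unavoidable, since convex models can generate very complicated dynamics (Boldrin and Montrucchio [2]). But neither explanation applies to an impatient economy with several capital goods, costly reallocation, and threshold effects.

Kamihigashi and Roy [12] analyzed a one-sector model with a discontinuous technology and irreversible investment. They derived convergence from monotonicity. They also showed that a nonstationary optimal path must at some date improve on its initial *gain*, the discounted net return on investment. Dam et al. [7] and Bosi and Ha-Huy [6] extended the gain function to several stocks and, in the models they study, obtained convergence to the set of steady states without monotonicity. These papers are the closest to this one, and the insight that gains remain informative in higher dimensions is theirs.

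This paper addresses three further questions. Exactly which investment technologies force optimal paths toward steady states? When does a path converge, rather than wander among steady states? And what happens when growth is unbounded?

Our main tool is obtained from the gain function by replacing sustainable consumption with the constant consumption level that is as good as the optimal path. We show that this *augmented gain* is nondecreasing from each period to the next, provided that net investment costs at least the increase in some index of capital. We use it to establish three sets of results.

First, on a compact state space with suitable reachability and lower semicontinuous costs, we characterize the investment technologies under which optimal paths approach steady states for all positive net output functions and all preferences. They are those under which no round trip has negative net cost (Theorem 3.2). If the condition fails, then at every discount factor some net output function has no steady state at all.

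Second, we prove convergence to a limit. In the $n$-good version of the model of [12] with essential inputs, aggregate capital converges in $[0,\infty]$ on every optimal path, however many steady states there are (Theorem 4.1). With smooth, locally quadratic adjustment costs, the capital vector itself converges once it has a regular interior limit point. This covers a large class of discontinuous production functions (Theorem 4.2).

Third, we prove a turnpike theorem for endogenous growth (Theorem 5.1). The model has CRRA utility, an arbitrary upper semicontinuous production function with constant returns, and a separate convex, nondecreasing investment cost for each capital good. We attach to each state a *shadow growth factor* and show that it never falls along an optimal path. It follows that the growth rate of consumption converges, and that every limit point of the capital-consumption ratio lies on an optimal balanced ray. To our knowledge this is new, for arbitrary discounting, even when the production function is concave.

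Conditions for stability at all discount factors were given for concave problems by Scheinkman [18] and Boldrin and Montrucchio [3, 4]. Our round trip condition is the additive acyclicity of [3], imposed on the technology instead of the return function. The difference matters because composition with a concave utility function destroys additive acyclicity (see Section 3.2). The capital index is a potential of the kind used by Rochet [16], and acts like a storage function in the sense of Willems [20].

Section 2 sets up the model. Section 3 introduces the augmented gain function and gives the characterization. Sections 4 and 5 treat convergence and balanced growth. The appendices contain the longer proofs.

## 2 The model

We study the problem

$$\max \sum_{t=0}^\infty \delta^t u(c_t)\quad\text{s.t.}\quad c_t+I(x_t,x_{t+1})=g(x_t),\quad c_t\ge0,\quad x_{t+1}\in X,\quad x_0\in X\text{ given}. \tag{2.1}$$

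Here $x_t$ is a vector of capital stocks, $g(x)$ is net output, or the consumption that can be sustained at $x$, and $I(x,y)$ is the net investment needed to move from $x$ to $y$. This form is only a normalization. If $T(x,y)$ is the consumption obtained when moving from $x$ to $y$, and $T(x,x)$ is finite, put $g(x)=T(x,x)$ and $I(x,y)=T(x,x)-T(x,y)$.

Three assumptions are in force throughout.

**Assumption 2.1.** The function $u:\mathbb R_+\to[-\infty,\infty)$ is strictly concave, strictly increasing, and continuous, and $0<\delta<1$.

**Assumption 2.2.** (i) $X\subset\mathbb R^n$ is nonempty and closed. (ii) $g:X\to\mathbb R$ is upper semicontinuous. (iii) $I:X\times X\to(-\infty,\infty]$ satisfies $I(x,x)=0$.

An infinite cost means that the move is impossible. Let $v(x)$ be the supremum in (2.1) when $x_0=x$, with $\sup\emptyset=-\infty$.

**Assumption 2.3.** On every feasible path, $\sum_t\delta^t\max\{u(c_t),0\}<\infty$. For each bounded subset of $X$, there is $\bar c>0$ such that $(1-\delta)v\le u(\bar c)$ on that subset.

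This holds whenever feasible consumption is bounded. A feasible path is *optimal* if it attains $v(x_0)$ and $v(x_0)>-\infty$. A pair $(c,z)$, or simply $z$, is a *steady state* if the constant path $(c,z)$ is optimal. Our results describe all optimal paths. Their existence is needed, and proved, only in Theorem 3.2.

A function $k:X\to\mathbb R$ that is bounded on bounded sets is a *capital index* if

$$A(x,y)\equiv I(x,y)-[k(y)-k(x)]\ge0\qquad\text{for all }x,y\in X. \tag{2.2}$$

The excess cost $A$ need not be convex, continuous, or finite. A state $z$ is *accessible* if $\limsup_{x\to z}I(x,z)\le0$. We write $x^i$ for the coordinates of $x$, and $x\gg0$ if all of them are positive.

**Example 2.1 (irreversible investment).** Let $X=\mathbb R^n_+$ and $k(x)=\sum_ix^i$. The constraints are

$$c_t+k(x_{t+1})=f(x_t),\qquad x_{t+1}\ge r(x_t),$$

where $f$ is upper semicontinuous and $r(x)\le x$. Then $g=f-k$, and $k$ is a capital index: $A(x,y)=0$ if $y\ge r(x)$, and $A(x,y)=\infty$ otherwise. The model of [12] has $n=1$. The convex model of Jones and Manuelli [11] also has this form.

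**Example 2.2 (adjustment costs).** Let $X=\mathbb R^n_+$ and

$$c_t+\sum_i\Phi_i(x_t^i,x_{t+1}^i)=F(x_t),\qquad \Phi_i(a,b)=a\,\varphi_i(b/a). \tag{2.3}$$

Here $F:\mathbb R^n_+\to\mathbb R_+$ is upper semicontinuous, and each $\varphi_i:\mathbb R_+\to\mathbb R$ is convex and nondecreasing, with $\varphi_i(1)>\varphi_i(0)$. We set $\Phi_i(0,b)=b\lim_{\gamma\to\infty}\varphi_i(\gamma)/\gamma$, with $0\cdot\infty=0$. This is the homogeneous specification of adjustment costs (cf. Hayashi [9]). It includes irreversible investment with free disposal, $\varphi_i(\gamma)=\max\{\gamma-1+d_i,0\}$ with $0<d_i\le1$.

For $a,b\ge0$, $\gamma>0$, and any subgradient $p^i\in\partial\varphi_i(\gamma)$,

$$\Phi_i(a,b)\ge a\varphi_i(\gamma)+p^i(b-\gamma a),\qquad \lim_{a'\to a}\Phi_i(a',\gamma a)=a\varphi_i(\gamma). \tag{2.4}$$

Write $\varphi=(\varphi_1,\dots,\varphi_n)$, and let $\varphi'_+$ be the vector of right derivatives. Then $g(x)=F(x)-\varphi(1)\cdot x$. By (2.4) with $\gamma=1$, the function $k(x)=\varphi'_+(1)\cdot x$ is a capital index and every state is accessible. Note that $\varphi'_+(1)\gg0$.

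## 3 Fundamental properties

### 3.1 The augmented gain function

In the spirit of Weitzman [19], define the *stationary equivalent* $e(x)\ge0$ by $u(e(x))=(1-\delta)v(x)$. Put $e(x)=0$ if $v(x)=-\infty$. By Assumption 2.3, $e$ is bounded on bounded sets. Staying at $x$ is feasible when $g(x)>0$, so

$$e(x)\ge g(x)\qquad\text{for all }x. \tag{3.1}$$

If $g(x)-I(x,y)>0$ and $v(y)>-\infty$, then

$$u(e(x))\ge(1-\delta)u\big(g(x)-I(x,y)\big)+\delta u(e(y)). \tag{3.2}$$

Along an optimal path, writing $e_t=e(x_t)$, we have

$$u(e_t)=(1-\delta)u(c_t)+\delta u(e_{t+1}). \tag{3.3}$$

Given a capital index $k$, define the *gain* and the *augmented gain* by

$$\Gamma(x)=\delta g(x)-(1-\delta)k(x),\qquad \Lambda(x)=\delta e(x)-(1-\delta)k(x). \tag{3.4}$$

In Example 2.1, $\Gamma=\delta f-k$, which is the gain function of [12]. By (3.1), $\Lambda\ge\Gamma$. We write $\Lambda_t=\Lambda(x_t)$ and

$$J_t=(1-\delta)c_t+\delta e_{t+1}-e_t.$$

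**Lemma 3.1.** *Let $k$ be a capital index. Along every optimal path,*

$$\Lambda_{t+1}-\Lambda_t=(1-\delta)[e_t-g(x_t)]+(1-\delta)A(x_t,x_{t+1})+J_t. \tag{3.5}$$

*All three terms on the right are nonnegative, and $J_t=0$ only if $c_t=e_t=e_{t+1}$.*

*Proof.* By (2.1) and (2.2), $k(x_{t+1})-k(x_t)=g(x_t)-c_t-A(x_t,x_{t+1})$. Substituting this into (3.4) gives (3.5). The first two terms are nonnegative by (3.1) and (2.2). The claims about $J_t$ follow from (3.3), since $u$ is strictly increasing and strictly concave. □

Comparison with the stationary path through Jensen's inequality goes back to Majumdar and Nermuth [13] and to [8, 12]. There it is applied to an entire path. Here it is applied to a single period, with $e_{t+1}$ standing in for the future, and this produces a monotone quantity.

**Theorem 3.1.** *Let $k$ be a capital index, and let $\{c_t,x_t\}$ be an optimal path such that $\|x_t\|$ does not tend to infinity.*

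*(i) $\Lambda_t$ increases to a finite limit $\Lambda^*$, each term on the right of (3.5) is summable, and $\Gamma(x_t)\to\Lambda^*$.*

*(ii) Along any subsequence on which $x_t$ is bounded, $c_t$ is bounded, $c_t-e_t\to0$, and $c_t-g(x_t)\to0$.*

*(iii) Every limit point $(c,z)$ of the path with $c>0$ and $z$ accessible is a steady state. If $k$ is continuous at such a $z$, then $\Gamma(z)=\Lambda^*$.*

*Proof.* (i) The sequence $\Lambda_t$ is nondecreasing and has a bounded subsequence. Sum (3.5), and note that $\Lambda_t-\Gamma(x_t)=\delta[e_t-g(x_t)]$.

(ii) Along the subsequence, $e_t$ is bounded. Since $J_t\to0$, so are $c_t$ and $e_{t+1}$. Any limit point $(c,a,b)$ of $(c_t,e_t,e_{t+1})$ satisfies

$$a=(1-\delta)c+\delta b,\qquad u(a)=(1-\delta)u(c)+\delta u(b).$$

If $a=0$, then $c=b=0$. If $a>0$, strict concavity gives $c=b=a$. Thus $c_t-e_t\to0$, and $e_t-g(x_t)\to0$ by (i).

(iii) Take a subsequence along which $(c_t,x_t)\to(c,z)$. By (ii), $e_t\to c$ and $g(x_t)\to c$. Upper semicontinuity and (3.1) give $e(z)\ge g(z)\ge c>0$. By accessibility, $\liminf[g(x_t)-I(x_t,z)]\ge c$. Applying (3.2) to the move from $x_t$ to $z$, we obtain

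$$u(c)\ge(1-\delta)u(c)+\delta u(e(z)).$$

Hence $e(z)=g(z)=c$, so $(c,z)$ is a steady state. The last claim follows from (i). □

The device of jumping to the limit point in (iii) is taken from [12, Lemma A.2].

### 3.2 Round trips

A *chain* is a finite sequence $z_0,\dots,z_m$ in $X$. Its cost is $\sum_{s<m}I(z_s,z_{s+1})$. It is a *round trip* if $z_m=z_0$. A utility function is *CRRA* if $u(c)=c^{1-\sigma}/(1-\sigma)$ with $\sigma>0$, read as $\ln c$ when $\sigma=1$.

The next result fixes the investment technology and lets net output and preferences vary.

**Theorem 3.2.** *Suppose that $X$ is compact, $I$ is lower semicontinuous, and every state is accessible. Suppose there are $N\in\mathbb N$ and $M\ge0$ such that any state can be joined to any other by a chain of $N$ steps, each costing at most $M$.*

*(a) If no round trip has negative cost, then a capital index exists. For every $u$, every $\delta$, and every upper semicontinuous $g$ with $\inf g>0$, optimal paths exist from all states, and all their limit points are steady states.*

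*(b) If some round trip has negative cost, then for every $\delta$ and every CRRA $u$ there is a polynomial $g$, positive on $X$, with the following properties. Optimal paths exist from all states, there is no steady state, and no optimal capital path converges.*

*Proof.* See Appendix A. □

Thus the absence of negative round trips is necessary as well as sufficient for the conclusion in (a). The function $g$ in (b) need not be monotone or concave. A familiar source of negative round trips is a fixed cost of *gross* investment, since postponing replacement then saves resources. A fixed cost of *net* changes in capital only adds to $A$.

The condition in (a) is not inherited by the return function $u(g(x)-I(x,y))$. Suppose $A=0$ and $0<\Delta\equiv k(y)-k(x)<g(x)-g(y)$, with $g(y)>0$. Then

$$u(g(x)-\Delta)+u(g(y)+\Delta)>u(g(x))+u(g(y)).$$

So the return function is not additively acyclic, although Theorem 3.1 applies.

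## 4 Convergence of optimal paths

Theorem 3.1 leaves open the possibility that a path drifts forever through steady states with equal gains. This section gives conditions that exclude it. We start with the model of [12] with many capital goods.

**Theorem 4.1.** *In Example 2.1, suppose that*

*(i) for every $z\gg0$, we have $v(z)>-\infty$ and $\limsup_{x\to z}r^i(x)<z^i$ for all $i$;*

*(ii) $g(z)<0$ whenever $z\ne0$ has a zero coordinate.*

*Then every optimal path has exactly one of the following properties: (a) $x_t\to0$; (b) $k(x_t)\to\infty$; (c) $k(x_t)$ and $c_t$ converge to positive finite limits, and every limit point of the path is a steady state.*

*Proof.* See Appendix B. □

Condition (ii) holds if capital depreciates and each good is essential to production. It is vacuous for $n=1$, and (i) then follows from the assumptions of [12]. Neither $f$ nor $r$ is required to be monotone. The composition of capital need not converge, because two stocks may have the same cost and the same output.

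Adjustment costs remove this indeterminacy. Suppose first that $A(x,y)\ge a\min\{1,\|y-x\|\}$ for some $a>0$. Then Theorem 3.1(i) shows at once that every optimal capital path converges or tends to infinity.

Smooth costs require more work. Call $\Gamma$ *tame near* $z$ if its restriction to a closed ball about $z$ is definable in an o-minimal structure (see [1, 5]). This covers real analytic functions. It also covers functions built from finitely many arithmetic operations, powers, exponentials, logarithms, and case distinctions, such as CES technologies with thresholds.

**Theorem 4.2.** *Let $k$ be a capital index. Let $(c,z)$ be a limit point of an optimal path, with $c>0$ and $z$ in the interior of $X$. Suppose that*

*(i) $u$ is $C^2$ near $c$, and $u''(c)<0$;*

*(ii) $k$ is $C^1$ near $z$, $A$ is $C^2$ near $(z,z)$, and for some $a>0$ we have $A(x,y)\ge a\min\{1,\|y-x\|^2\}$ for all $x$ near $z$ and all $y$;*

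*(iii) $\Gamma$ is tame near $z$.*

*Then $(c,z)$ is a steady state, $\sum_t\|x_{t+1}-x_t\|<\infty$, and $(c_t,x_t)\to(c,z)$.*

*Proof.* See Appendix B. □

In Example 2.2, condition (ii) holds at every $z\gg0$ if each $\varphi_i$ is $C^2$ near $1$ with $\varphi_i''(1)>0$. When net output is concave, the limit can be identified.

**Proposition 4.1.** *Suppose that $X$ is convex, $g$ is concave, $k$ is a linear capital index, and $\Gamma$ has a unique maximizer $z^*$. Suppose that $u$ is differentiable on $(0,\infty)$, and that every $z$ with $g(z)>0$ is accessible and satisfies $A(z,y)=o(\|y-z\|)$. Then on every bounded optimal path, $c_t\to0$ or $x_t\to z^*$. If $k\ge0$ and $\Gamma(x_0)>0$, the first case cannot occur.*

*Proof.* If $c_t\not\to0$, Theorem 3.1 gives a steady state $z$ with $g(z)>0$ and $\Gamma(z)=\Lambda^*$. Moving from $z$ to $z+\epsilon(z^*-z)$ and staying there changes $(1-\delta)\sum_t\delta^tu(c_t)$ by at least

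$$\epsilon u'(g(z))[\Gamma(z^*)-\Gamma(z)]+o(\epsilon).$$

Hence $z=z^*$. Any limit point $y$ of $\{x_t\}$ has $\Gamma(y)\ge\Lambda^*=\Gamma(z^*)$ by upper semicontinuity, so $y=z^*$. For the last claim, $\delta e_t\ge\Lambda_t\ge\Gamma(x_0)>0$, and $c_t-e_t\to0$. □

The augmented gain also gives a neighborhood turnpike property, with a rate.

**Proposition 4.2.** *Let $k\ge0$ be a capital index. Suppose that $g(y)>0$ and that $y$ can be reached from $x_0$ in finitely many periods with positive consumption. Then there is $K$, independent of $\delta\ge1/2$, such that every bounded optimal path from $x_0$ satisfies*

$$\liminf_{t\to\infty}c_t=\liminf_{t\to\infty}g(x_t)\ge g(y)-K(1-\delta).$$

*Proof.* Suppose the journey takes $N$ periods, with consumption at least $\underline c\in(0,g(y)]$. Comparing with the path that then stays at $y$, and using concavity,

$$u'_+(g(y))[g(y)-e_0]\le u(g(y))-u(e_0)\le N(1-\delta)[u(g(y))-u(\underline c)].$$

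Moreover $\delta e_t\ge\Lambda_t\ge\Lambda_0$, so $e_t\ge e_0-2(1-\delta)k(x_0)$. Now apply Theorem 3.1(ii). □

In particular, suppose $y$ is a golden rule stock in the sense that $\sup\{g(x):\|x-y\|\ge\epsilon\}<g(y)$ for each $\epsilon>0$. Then for each $\epsilon$ and all $\delta$ near one, bounded optimal paths from $x_0$ eventually stay within $\epsilon$ of $y$.

## 5 The turnpike property under constant returns

Theorem 3.1 is silent about paths that tend to infinity. Under constant returns, an optimal path can be compared with proportional growth at any rate, and this leads to a second monotone quantity. Throughout this section we add the following.

**Assumption 5.1.** The technology is that of Example 2.2, $F$ is homogeneous of degree one, and $u$ is CRRA with parameter $\sigma$.

The function $F$ need not be concave, continuous, or monotone, and the $\varphi_i$ may differ across goods. By (2.4), feasible paths grow at most geometrically. Hence Assumption 2.3 holds for every $\delta$ if $\sigma\ge1$. If $\sigma<1$, it says that $v$ is bounded on bounded sets. The function $e$ is homogeneous of degree one, so $e(x)\le K\|x\|$ for some $K$.

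The idea is to treat $e$ as one more capital good, whose investment cost is consumption. Define $\chi(\rho)\ge0$ by

$$(1-\delta)u(\chi(\rho))+\delta u(\rho)=u(1) \tag{5.1}$$

on the interval of $\rho\ge0$ for which a solution exists. The function $\chi$ is strictly decreasing and strictly convex. The interior of its domain is

$$G=\{\gamma>0:\delta\gamma^{1-\sigma}<1\},$$

an open interval containing $1$. For $\gamma\in G$, direct calculation gives $\chi(\gamma)>0$ and

$$q(\gamma)\equiv-\chi'(\gamma)=\frac{\delta}{1-\delta}\Big(\frac{\chi(\gamma)}{\gamma}\Big)^{\sigma},\qquad \frac{\chi(\gamma)}{q(\gamma)}=\frac{\gamma^\sigma}{\delta}-\gamma. \tag{5.2}$$

As $\gamma$ runs through $G$, $q(\gamma)$ decreases from $\infty$ to $0$. By (3.3), an optimal path satisfies

$$c_t=e_t\,\chi(e_{t+1}/e_t)\qquad\text{whenever }e_t>0. \tag{5.3}$$

For $\gamma\in G$, let

$$H(\gamma,x)=\chi(\gamma)e(x)+\varphi(\gamma)\cdot x.$$

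This is the output needed to make $e$ and all capital stocks grow by the factor $\gamma$. When $e(x)>0$, it has a unique minimizer $\gamma(x)\in G$ (Lemma C.2). We call $\gamma(x)$ the *shadow growth factor*.

**Theorem 5.1.** *Let $\{c_t,x_t\}$ be an optimal path on which consumption is not identically zero.*

*(i) $e_t>0$ for all $t$, and $\gamma(x_t)$ is nondecreasing in $t$, with a limit $\gamma^*\in G$.*

*(ii) $c_t>0$ for large $t$, and $c_{t+1}/c_t\to\gamma^*$.*

*(iii) If $z$ is a limit point of $\{x_t/c_t\}$, then the balanced path with consumption $(\gamma^*)^t$ and capital $(\gamma^*)^tz$ is optimal. The sequence $\{x_t/c_t\}$ is eventually bounded if $\varphi(\gamma^*)\gg\varphi(0)$, and in particular if $\gamma^*\ge1$.*

*(iv) $\gamma^*>1$ if and only if $\Gamma(x_t)>0$ for some $t$, where $\Gamma$ is formed with $k(x)=\varphi'_+(1)\cdot x$.*

*Proof.* See Appendix C. □

Persistent fluctuations in the growth rate of consumption are therefore never optimal. Part (iv) shows that the sign of the gain function characterizes exponential growth. In particular, $\Gamma(x_0)>0$ is sufficient.

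Without concavity, the theorem does not assert that $\gamma^*$ is independent of $x_0$ or that the limit ray is unique. The following result gives conditions for both. Let $G_0$ be the set of $\gamma\in G$ at which every $\varphi_i$ is differentiable with a positive derivative. For $\gamma\in G_0$, define the vector of user costs

$$m(\gamma)=\varphi(\gamma)+(\gamma^\sigma/\delta-\gamma)\varphi'(\gamma).$$

**Corollary 5.1.** *Suppose that $\varphi\ge0$, and that $F$ is concave, vanishes on the boundary of $\mathbb R^n_+$, and has a unique maximizer on $\{x\ge0:m\cdot x=1\}$ for each $m\gg0$. Then all paths in Theorem 5.1 with $\gamma^*\in G_0$ have the same $\gamma^*$, and along all of them $x_t/c_t$ converges to the same vector. The growth factor is the unique solution in $G_0$ of*

$$\max_{x\ge0,\ x\ne0}\ \frac{F(x)}{m(\gamma)\cdot x}=1. \tag{5.4}$$

*Proof.* See Appendix C. □

The conditions on $F$ hold in the Cobb–Douglas case. If each $\varphi_i$ is differentiable and strictly increasing, then $G_0=G$, and the corollary gives global stability of balanced growth. If each $\varphi_i$ is differentiable on $(1,\infty)$, as under irreversible investment, it covers every path whose gain is positive at some date.

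## Appendix A Proof of Theorem 3.2

Let $g$ be upper semicontinuous with $\inf g>0$. Then $g(x)-I(x,y)$ is upper semicontinuous and bounded above, so Assumption 2.3 holds. The feasible capital paths from any state form a compact set in the product topology, and the objective is upper semicontinuous on it. The constant path has finite value. Hence optimal paths exist.

*Part (a).* Fix $z_0\in X$, and let $k(y)$ be the infimum of the costs of chains from $z_0$ to $y$. Then $k\le NM$. Each such chain can be completed to a round trip at a cost of at most $NM$, so $k\ge-NM$. Appending one step gives $k(y)\le k(x)+I(x,y)$. Thus $k$ is a capital index. By Theorem 3.1(ii), every limit point $(c,z)$ of an optimal path has $c\ge\inf g>0$. Theorem 3.1(iii) completes the proof.

*Part (b).* Take a round trip $z_0,\dots,z_m=z_0$ of negative cost with as few steps as possible. Then $z_0,\dots,z_{m-1}$ are distinct. Write its cost as $-m\eta$, with $\eta>0$. Choose numbers $h_0,\dots,h_m$ such that

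$$\delta(h_{s+1}-h_s)=(1-\delta)[I(z_s,z_{s+1})+\eta].$$

Then $h_m=h_0$ and

$$(1-\delta)[h_s-I(z_s,z_{s+1})]+\delta h_{s+1}=h_s+(1-\delta)\eta. \tag{A.1}$$

Choose $K$ so large that all $h_s>-K$ and

$$(1-\delta^N)(-K-M)+\delta^Nh_0\ge-K+1. \tag{A.2}$$

Define

$$h(x)=\max\Big\{-K,\ \max_{s<m}\big(h_s-\lambda\|x-z_s\|\big)\Big\}.$$

For large $\lambda$, we have $h(z_s)=h_s$. By accessibility, we may also take $\lambda$ so large that $h_s-\lambda\|x-z_s\|>-K$ implies $I(x,z_s)\le\delta\eta/2$.

For each $x\in X$, we construct a sequence $\{y_t\}$ with $y_0=x$. Put $b_t=h(y_t)-I(y_t,y_{t+1})$ and $\bar b=(1-\delta)\sum_t\delta^tb_t$.

If $h(x)=-K$, go to $z_0$ in $N$ steps costing at most $M$ each, and stay there. By (A.2), $\bar b\ge h(x)+1$.

Otherwise $h(x)=h_s-\lambda\|x-z_s\|>-K$ for some $s<m$. Go to $z_s$, then to $z_{s+1}$, and stay there. By (A.1) and $h(x)\le h_s$,

$$\bar b\ge(1-\delta)[h(x)-\delta\eta/2]+\delta[h_s+(1-\delta)\eta]\ge h(x)+\delta(1-\delta)\eta/2.$$

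Thus there is $\epsilon>0$ with $\bar b\ge h(x)+4\epsilon$ for all $x$. Since $I$ is bounded below, the $b_t$ are bounded uniformly in $t$ and $x$. Keep the same sequences, and replace the continuous function $h$ by a polynomial within $\epsilon$ of it on $X$. Then $\bar b\ge h(x)+2\epsilon$.

Let $g=Q+h$, where $Q$ is a large constant. The sequences constructed above are feasible, with consumption $Q+b_t$. For CRRA utility, Taylor expansion at $1$ gives

$$u^{-1}\Big((1-\delta)\sum_t\delta^tu(Q+b_t)\Big)=Q\,u^{-1}\Big((1-\delta)\sum_t\delta^tu(1+b_t/Q)\Big)=Q+\bar b+O(1/Q),$$

uniformly in $x$. Hence, for large $Q$,

$$e(x)\ge g(x)+\epsilon\qquad\text{for all }x\in X. \tag{A.3}$$

So there is no steady state. If an optimal capital path converged to $z$, lower semicontinuity of $I$ would give $\limsup c_t\le g(z)$, and hence $\limsup e_t\le g(z)$. This contradicts (A.3), since $g$ is continuous. □

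## Appendix B Proofs of Section 4 results

### B.1 Proof of Theorem 4.1

Write $k_t=k(x_t)$, and suppose $k_t\not\to\infty$, so that Theorem 3.1 applies. Let $\Omega$ be the closed set of limit points of $\{x_t\}$.

**Lemma B.1.** *If $x_t\to z\ne0$ along a subsequence, then $z\gg0$, $g(z)>0$, $z$ is a steady state, and $\delta f(z)-k(z)=\Lambda^*$. Along that subsequence, $c_t\to g(z)$ and $f(x_t)\to f(z)$.*

*Proof.* By Theorem 3.1, along the subsequence $e_t$, $c_t$, and $g(x_t)$ all tend to

$$c=[\Lambda^*+(1-\delta)k(z)]/\delta\ge0.$$

Thus $g(z)\ge0$, and $z\gg0$ by condition (ii). By condition (i), $z$ is accessible. Also, for small $\epsilon>0$, the stock $y=(1-\epsilon)z$ satisfies $y\ge r(x)$ for all $x$ near $z$. Applying (3.2) to the move from $x_t$ to $y$ gives

$$u(c)\ge(1-\delta)u(c+\epsilon k(z))+\delta u(e(y))>u(0).$$

Hence $c>0$, and Theorem 3.1(iii) applies. □

By Lemma B.1, it suffices to show that $k_t$ converges. Suppose instead that $a=\liminf k_t<b=\limsup k_t\le\infty$.

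For $\kappa\in(a,b)$, there are infinitely many $t$ with $k_t\le\kappa<k_{t+1}$. Along these dates, $k_{t+1}-k_t=g(x_t)-c_t\to0$ by Theorem 3.1(ii). Therefore

$$(a,b)\subset k(\Omega\setminus\{0\}). \tag{B.1}$$

By condition (i), each $z\gg0$ is the center of a closed ball $D'\subset\mathbb R^n_{++}$ such that $y\ge r(x)$ for all $x,y\in D'$. Let $D$ be the concentric closed ball of half the radius. Countably many such balls $D$ cover $\mathbb R^n_{++}$. By (B.1) and the Baire category theorem, one of the compact sets $k(\Omega\cap D)$ contains an open interval. Choose $z\in\Omega\cap D$ with $k(z)$ in that interval.

On $\Omega\cap D$ we have $f=(\Lambda^*+k)/\delta$. Hence $f(\Omega\cap D)$ is a neighborhood of $f(z)$. By Lemma B.1, there are a date $t$ and a point $y\in\Omega\cap D$ such that

$$x_t\in D',\qquad f(x_t)=f(y).$$

Moving from $x_t$ to $y$ and staying there is feasible, and it gives the *constant* consumption $g(y)$. Thus

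$$e_t\ge g(y)=(1-\delta)f(x_t)+\Lambda^*.$$

Since $c_t=f(x_t)-k_{t+1}$, the definition of $J_t$ gives

$$\Lambda_{t+1}=e_t-(1-\delta)f(x_t)+J_t\ge\Lambda^*.$$

So $\Lambda_s$ is constant for $s\ge t+1$. By Lemma 3.1, $c_s=e_s=g(x_s)$, and hence $k_{s+1}=k_s$, for all such $s$. This contradicts $a<b$. □

### B.2 Proof of Theorem 4.2

A vector $w$ is a *Fréchet supergradient* of $\Gamma$ at $y$ if $\Gamma(y')\le\Gamma(y)+w\cdot(y'-y)+o(\|y'-y\|)$. We use the nonsmooth Kurdyka–Łojasiewicz inequality of Bolte et al. [5], in the local form given by Attouch et al. [1], applied to $-\Gamma$.

**Lemma B.2 ([1, 5]).** *Let $\Gamma$ be upper semicontinuous and tame near $z$. Suppose there are points $y_j\to z$ with $\Gamma(y_j)\to\Gamma(z)$ at which $\Gamma$ has Fréchet supergradients tending to zero. Then there are a neighborhood $U$ of $z$, a number $\eta>0$, and a continuous concave function $\theta:[0,\eta)\to\mathbb R_+$ with $\theta(0)=0$, continuously differentiable with $\theta'>0$ on $(0,\eta)$, such that*

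$$\theta'\big(\Gamma(z)-\Gamma(y)\big)\,\|w\|\ge1$$

*whenever $y\in U$, $0<\Gamma(z)-\Gamma(y)<\eta$, and $w$ is a Fréchet supergradient at $y$.*

By condition (ii), $z$ is accessible. So $(c,z)$ is a steady state and $\Gamma(z)=\Lambda^*$, by Theorem 3.1. Put

$$\ell_t=\Lambda^*-\Lambda_t,\qquad s_t=(\ell_t-\ell_{t+1})^{1/2}.$$

Both tend to zero.

**Lemma B.3.** *There are $R,K>0$ such that, for all large $t$ with $\|x_t-z\|\le R$, the function $\Gamma$ has a Fréchet supergradient $w_{t+1}$ at $x_{t+1}$, and*

$$\|x_{t+1}-x_t\|\le Ks_t,\qquad\|w_{t+1}\|\le K(s_t+s_{t+1}). \tag{B.2}$$

*Proof.* The first inequality follows from (3.5), condition (ii), and $s_t\to0$. It holds in a fixed neighborhood of $z$. Hence, for small $R$ and large $t$, it also holds at date $t+1$, and $x_{t+1},x_{t+2}$ lie within $2R$ of $z$. Recall that $\delta e_t=\Lambda_t+(1-\delta)k(x_t)$. By Theorem 3.1(ii), we may therefore assume that $c_t,c_{t+1},e_t,e_{t+1},e_{t+2}$ lie in a compact interval around $c$ on which $u$ is $C^2$ and $u''<0$.

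On this interval $u$ is strongly concave and Lipschitz. By (3.3), $J_\tau$ is then at least a positive constant times $(c_\tau-e_{\tau+1})^2$, for $\tau=t,t+1$. Also $J_\tau\le s_\tau^2$, and $e_{t+1}$ lies between $c_{t+1}$ and $e_{t+2}$. Consequently

$$|c_{t+1}-c_t|\le|c_{t+1}-e_{t+2}|+|e_{t+1}-c_t|=O(s_t+s_{t+1}). \tag{B.3}$$

Now replace $x_{t+1}$ by a nearby $y$, leaving the other stocks unchanged. Optimality implies

$$g(y)\le I(y,x_{t+2})+u^{-1}\Big(u(c_{t+1})+\delta^{-1}\big[u(c_t)-u\big(g(x_t)-I(x_t,y)\big)\big]\Big).$$

This inequality also holds, trivially, if the change makes consumption at date $t+1$ negative. The right side is $C^1$ in $y$, and equality holds at $y=x_{t+1}$. Let $\mu_t=u'(c_t)/u'(c_{t+1})$, and let $A_1,A_2$ be the partial gradients of $A$. Differentiating, we find that $\Gamma$ has the supergradient

$$w_{t+1}=(\mu_t-1)\nabla k(x_{t+1})+\mu_tA_2(x_t,x_{t+1})+\delta A_1(x_{t+1},x_{t+2}).$$

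Since $A\ge0$ vanishes on the diagonal, so does its gradient. Thus $A_1(x,y)$ and $A_2(x,y)$ are $O(\|y-x\|)$ near $(z,z)$. Together with (B.3), this gives the second inequality in (B.2). □

If $\ell_t=0$ for some $t$, then (B.2) shows that the capital path is eventually constant. Suppose therefore that $\ell_t>0$ for all $t$. What remains is a variant of a standard summation argument (cf. [1]).

By Lemma B.3 and Theorem 3.1(i), Lemma B.2 applies. Shrink $R$ so that the ball of radius $2R$ about $z$ lies in $U$. We have

$$0<\ell_{t+1}\le\Gamma(z)-\Gamma(x_{t+1})\to0,$$

and $\theta'$ is nonincreasing. Hence, for large $t$ with $\|x_t-z\|\le R$,

$$K(s_t+s_{t+1})\,\theta'(\ell_{t+1})\ge1.$$

Let $\Delta_t=\theta(\ell_{t+1})-\theta(\ell_{t+2})$. By concavity, $\Delta_t\ge\theta'(\ell_{t+1})s_{t+1}^2$. So

$$s_{t+1}\le\big[K\Delta_t(s_t+s_{t+1})\big]^{1/2}\le\tfrac14(s_t+s_{t+1})+K\Delta_t.$$

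If $T$ is large and $x_T,\dots,x_{T'}$ are all within $R$ of $z$, summation gives

$$\sum_{t=T}^{T'+1}s_t\le2s_T+2K\theta(\ell_{T+1}). \tag{B.4}$$

Since $z$ is a limit point, we can choose a large $T$ with

$$\|x_T-z\|+K\big[2s_T+2K\theta(\ell_{T+1})\big]<R.$$

By (B.2), (B.4), and induction, the path stays within $R$ of $z$ after date $T$, and $\sum_t\|x_{t+1}-x_t\|<\infty$.

In either case $x_t\to z$. Then $e_t$ converges, and $c_t\to c$ by Theorem 3.1(ii). □

## Appendix C Proofs of Section 5 results

### C.1 Proof of Theorem 5.1

**Lemma C.1.** *$F(x)\le H(\gamma,x)$ for all $x\ge0$ and $\gamma\in G$.*

*Proof.* Let $c=F(x)-\varphi(\gamma)\cdot x$. There is nothing to prove if $c\le0$. Otherwise the path $\{\gamma^tc,\gamma^tx\}$ is feasible. Since $\gamma\in G$, it has finite utility, equal to that of the constant consumption $c/\chi(\gamma)$. Thus $c\le\chi(\gamma)e(x)$. □

Call $(\gamma,p)$ a *price pair* if $\gamma\in G$ and $p^i\in\partial\varphi_i(\gamma)$ for all $i$. Then $p\ge0$. The pair *balances* $x$ if $p\cdot x=q(\gamma)e(x)$.

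**Lemma C.2.** *Let $e(x)>0$.*

*(i) $H(\cdot,x)$ has a unique minimizer $\gamma(x)$ in $G$. A price pair balancing $x$ exists, and every such pair has $\gamma=\gamma(x)$.*

*(ii) If a price pair satisfies $p\cdot x\le q(\gamma)e(x)$, then some price pair $(\tilde\gamma,\tilde p)\ge(\gamma,p)$ balances $x$.*

*Proof.* The function $H(\cdot,x)$ is strictly convex. Its subgradients at $\gamma$ are the numbers $p\cdot x-q(\gamma)e(x)$, where $(\gamma,p)$ is a price pair. Near the left end of $G$ they are negative, since $p\le\varphi'_+(1)$ and $q\to\infty$. Near the right end they are positive, since $p\ge\varphi'_+(1)\gg0$, $x\ne0$, and $q\to0$. This proves (i).

In (ii), there is a nonpositive subgradient at $\gamma$, so $\gamma\le\gamma(x)$. If $\gamma<\gamma(x)$, any balancing pair will do, by monotonicity of the subdifferentials. If $\gamma=\gamma(x)$, then $\varphi'_+(\gamma)\cdot x\ge q(\gamma)e(x)$. So some $\tilde p$ on the segment from $p$ to $\varphi'_+(\gamma)$ gives equality. □

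*Part (i).* Since consumption is not identically zero, $e_0>0$. Suppose that $e_t>0$ and that $(\gamma_t,p_t)$ balances $x_t$. Put $q_t=q(\gamma_t)$ and $\rho_t=e_{t+1}/e_t$. Let

$$h_t=H(\gamma_t,x_t)-F(x_t),\qquad B(\rho,\gamma)=\chi(\rho)-\chi(\gamma)+q(\gamma)(\rho-\gamma).$$

Then $h_t\ge0$ by Lemma C.1. By strict convexity, $B(\rho,\gamma)\ge0$, with equality only if $\rho=\gamma$. By (5.3) and (2.4),

$$c_t=\chi(\gamma_t)e_t-q_t(e_{t+1}-\gamma_te_t)+e_tB(\rho_t,\gamma_t),$$

$$\sum_i\Phi_i(x^i_t,x^i_{t+1})\ge\varphi(\gamma_t)\cdot x_t+p_t\cdot(x_{t+1}-\gamma_tx_t).$$

The left sides add up to $F(x_t)$. Using $p_t\cdot x_t=q_te_t$, we obtain the key inequality

$$h_t+e_tB(\rho_t,\gamma_t)\le q_te_{t+1}-p_t\cdot x_{t+1}. \tag{C.1}$$

If $e_{t+1}=0$, the left side is positive and the right side is not. So $e_{t+1}>0$. Moreover $p_t\cdot x_{t+1}\le q_te_{t+1}$. By Lemma C.2(ii), some pair $(\gamma_{t+1},p_{t+1})\ge(\gamma_t,p_t)$ balances $x_{t+1}$. Induction gives a nondecreasing sequence of balancing pairs, with $\gamma_t=\gamma(x_t)$.

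Suppose $\gamma_t$ tended to the right end of $G$. Then $q_t\to0$. But for large $t$,

$$q_t=\frac{p_t\cdot x_t}{e_t}\ge\frac{\varphi'_+(1)\cdot x_t}{K\|x_t\|},$$

which is bounded away from zero. Hence $\gamma_t\uparrow\gamma^*\in G$. It follows that $p_t\uparrow p^*$, where $(\gamma^*,p^*)$ is a price pair. Write $q^*=q(\gamma^*)$ and $\chi^*=\chi(\gamma^*)$.

*Part (ii).* Each coordinate of $p_t$ is either always zero or has a positive limit. So there are $\epsilon_t\to0$ with $p_t\ge(1-\epsilon_t)p_{t+1}$. Since $p_{t+1}\cdot x_{t+1}=q_{t+1}e_{t+1}$, dividing (C.1) by $e_t$ gives

$$h_t/e_t+B(\rho_t,\gamma_t)\le\big[q_t-(1-\epsilon_t)q_{t+1}\big]\rho_t=o(1)\,\rho_t. \tag{C.2}$$

Fix $\epsilon>0$ with $[\gamma_0-\epsilon,\gamma^*+\epsilon]\subset G$. Let $b>0$ be the minimum of $B(\gamma\pm\epsilon,\gamma)/\epsilon$ over both signs and all $\gamma\in[\gamma_0,\gamma^*]$. If $|\rho_t-\gamma_t|\ge\epsilon$, convexity gives

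$$B(\rho_t,\gamma_t)\ge b|\rho_t-\gamma_t|\ge\frac{b\epsilon}{\gamma^*+\epsilon}\,\rho_t.$$

By (C.2), this happens only finitely often. Therefore

$$\rho_t\to\gamma^*,\qquad h_t/e_t\to0,\qquad c_t/e_t=\chi(\rho_t)\to\chi^*>0. \tag{C.3}$$

Part (ii) follows.

*Part (iii).* By (C.3) and homogeneity, we may work with $z_t=x_t/e_t$ in place of $x_t/c_t$. We have $e(z_t)=1$ and $p_t\cdot z_t=q_t$. If $\varphi(\gamma^*)\gg\varphi(0)$, then $p^*\gg0$, so $\{z_t\}$ is bounded.

Let $z_t\to z$ along a subsequence. By (C.3), along that subsequence,

$$F(z_t)\to\chi^*+\varphi(\gamma^*)\cdot z,\qquad p^*\cdot z=q^*. \tag{C.4}$$

By upper semicontinuity, $\hat c\equiv F(z)-\varphi(\gamma^*)\cdot z\ge\chi^*$. The balanced path from $z$ with factor $\gamma^*$ is thus feasible, and $e(z)\ge\hat c/\chi^*\ge1$.

On the other hand, by (2.4) and (C.4), the move from $z_t$ to $\gamma^*z$ leaves consumption tending to $\chi^*$. Hence (3.2) gives

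$$u(1)\ge(1-\delta)u(\chi^*)+\delta u(\gamma^*e(z)).$$

By (5.1), $e(z)\le1$. We conclude that

$$e(z)=1,\qquad F(z)=\chi^*+\varphi(\gamma^*)\cdot z, \tag{C.5}$$

and the balanced path from $z$ is optimal. Dividing it by $\chi^*$ gives (iii).

*Part (iv).* Since $q(1)=\delta/(1-\delta)$, the right derivative of $H(\cdot,x_t)$ at $1$ equals $-\Lambda_t/(1-\delta)$. If $\Gamma(x_t)>0$, then $\Lambda_t>0$, so $\gamma^*\ge\gamma_t>1$.

Conversely, let $\gamma^*>1$. Then $\{z_t\}$ has a limit point $z$, and $z\ne0$ by (C.4). By (5.2), (C.4), and $p^*\ge\varphi'_+(1)$,

$$\chi^*\ge\big[(\gamma^*)^\sigma/\delta-\gamma^*\big]k(z).$$

By convexity, $[\varphi(\gamma^*)-\varphi(1)]\cdot z\ge(\gamma^*-1)k(z)$. So (C.4) gives $\lim g(z_t)\ge[(\gamma^*)^\sigma/\delta-1]k(z)$ along the subsequence. Therefore

$$\lim\Gamma(z_t)\ge\big[(\gamma^*)^\sigma-1\big]k(z)>0.$$

By homogeneity, $\Gamma(x_t)>0$ for some $t$. □

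### C.2 Proof of Corollary 5.1

Let $\gamma^*\in G_0$. Then $p^*=\varphi'(\gamma^*)\gg0$, so $\{z_t\}$ is bounded. Let $z$ be a limit point. By (C.5), $F(z)>0$, so $z\gg0$.

For $x$ near $z$, the move from $z$ to $\gamma^*x$ leaves consumption

$$c(x)=\chi^*-\gamma^*p^*\cdot(x-z)+o(\|x-z\|).$$

By (3.2), (5.1), and $e(z)=1$, we have $\gamma^*e(x)\le\chi^{-1}(c(x))$. Since $p^*\cdot z=q^*$, this gives

$$e(x)\le p^*\cdot x/q^*+o(\|x-z\|).$$

Lemma C.1 and (5.2) now yield $F(x)\le m(\gamma^*)\cdot x+o(\|x-z\|)$. By (C.4) and (C.5), $F(z)=m(\gamma^*)\cdot z$. Since $F$ is concave, $F(x)\le m(\gamma^*)\cdot x$ for all $x\ge0$. Thus $\gamma^*$ solves (5.4), and $z$ attains the maximum.

If $\gamma<\tilde\gamma$ both lie in $G_0$, then convexity and $\tilde\gamma^\sigma/\delta>\tilde\gamma$ give

$$m(\tilde\gamma)\ge\varphi(\gamma)+(\tilde\gamma^\sigma/\delta-\gamma)\varphi'(\gamma)\gg m(\gamma)\gg0.$$

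Hence (5.4) has at most one solution in $G_0$. The direction of $z$ is determined by uniqueness of the maximizer, and its scale by $p^*\cdot z=q^*$. So $z$ depends neither on the subsequence nor on the path, and $x_t/c_t\to z/\chi^*$. □

## References

[1] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality, Math. Oper. Res. 35 (2010), 438–457.

[2] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Econ. Theory 40 (1986), 26–39.

[3] M. Boldrin, L. Montrucchio, Acyclicity and stability of intertemporal optimization models, Int. Econ. Rev. 29 (1988), 137–146.

[4] M. Boldrin, L. Montrucchio, Acyclicity and dynamic stability: Generalizations and applications, J. Econ. Theory 65 (1995), 303–326.

[5] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556–572.

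[6] S. Bosi, T. Ha-Huy, A multidimensional, nonconvex model of optimal growth, Documents de recherche 23-07, EPEE, Université d'Evry, 2023.

[7] M. Dam, T. Ha-Huy, C. Le Van, T.T.M. Nguyen, Economic dynamics with renewable resources and pollution, Math. Soc. Sci. 108 (2020), 14–26.

[8] W.D. Dechert, K. Nishimura, A complete characterization of optimal growth paths in an aggregated model with a non-concave production function, J. Econ. Theory 31 (1983), 332–354.

[9] F. Hayashi, Tobin's marginal q and average q: A neoclassical interpretation, Econometrica 50 (1982), 213–224.

[10] M.K. Jensen, Global stability and the "turnpike" in optimal unbounded growth models, J. Econ. Theory 147 (2012), 802–832.

[11] L.E. Jones, R.E. Manuelli, A convex model of equilibrium growth: Theory and policy implications, J. Polit. Economy 98 (1990), 1008–1038.

[12] T. Kamihigashi, S. Roy, A nonsmooth, nonconvex model of optimal growth, J. Econ. Theory 132 (2007), 435–460.

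[13] M. Majumdar, M. Nermuth, Dynamic optimization in non-convex models with irreversible investment: Monotonicity and turnpike results, J. Econ. 42 (1982), 339–362.

[14] L.W. McKenzie, Optimal economic growth, turnpike theorems and comparative dynamics, in: K.J. Arrow, M.D. Intriligator (Eds.), Handbook of Mathematical Economics, Vol. III, North-Holland, Amsterdam, 1986, pp. 1281–1355.

[15] T. Mitra, D. Ray, Dynamic optimization on a non-convex feasible set: Some general results for non-smooth technologies, J. Econ. 44 (1984), 151–175.

[16] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, J. Math. Econ. 16 (1987), 191–200.

[17] J.A. Scheinkman, On optimal steady states of n-sector growth models when utility is discounted, J. Econ. Theory 12 (1976), 11–30.

[18] J.A. Scheinkman, Stability of separable Hamiltonians and investment theory, Rev. Econ. Stud. 45 (1978), 559–570.

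[19] M.L. Weitzman, On the welfare significance of national product in a dynamic economy, Quart. J. Econ. 90 (1976), 156–162.

[20] J.C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321–351.
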